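# Critical Bid–Ask Spreads for Portfolio Deleveraging with Asymmetric Cross Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide bid–ask spreads must be to exclude price manipulation in the deleveraging model of Luo et al. (2020), where permanent impact may be asymmetric and the holdings of $m$ assets lie in a box. The answer is a critical multiple $\sigma^*$ of the spreads. We first show that a linear program computes $\sigma^*$ exactly when the asymmetry is ordered, and within a factor $1.79\sqrt r$ when it has rank $r$. Second, round trips with three legs determine $\sigma^*$ within a factor $O(\log m)$, and this order is best possible. Our main result is that deciding whether given spreads exclude manipulation is PSPACE-complete, and that the shortest manipulation can have $2^{\Omega(m)}$ legs. Both statements hold for small integer data for which the static deleveraging problem is convex. For the NASDAQ estimates of Luo et al., the critical common spread lies between 5.23 and 5.30 cents.

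## 1. Introduction

An investor who must reduce leverage moves prices by selling. Brown et al. (2010) and Chen et al. (2014) optimize such sales when a trade affects only the price of the traded asset. Luo et al. (2020) allow arbitrary impact matrices, and their estimates from NASDAQ data are far from symmetric.

Asymmetry raises a question of consistency. Huberman and Stanzl (2004) show that, without spreads, asymmetric permanent impact permits a round trip of negative cost. Alfonsi et al. (2016) and Schneider and Lillo (2019) study the corresponding restrictions on transient cross impact, and Lee (2026) treats nonlinear transient models. Luo et al. address the issue in an endnote, remarking that an asymmetric matrix with a few negative eigenvalues need not create arbitrage when the bid–ask spread is positive.

For unlimited positions, no spread can compensate for asymmetry, because the gain from a round trip is quadratic in its size and the spread cost is linear. In the deleveraging problem, however, the holdings lie in a box. We can therefore ask:

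*How wide must the spreads be to exclude manipulation within the box, and how can this be checked?*

The closest work is that of Schneider and Lillo (2019). They compare the gain from a three-phase strategy in two bonds with its spread cost, and find that the asymmetries in their data cannot be exploited in this way. However, such a comparison gives only a necessary condition for the absence of manipulation. Fruth et al. (2014) study spreads and manipulation for a single asset. Deng et al. (2002) prove NP-hardness of detecting arbitrage in a static market, where the difficulty comes from indivisible shares. To our knowledge, neither the threshold over all multi-asset round trips nor its complexity has been determined.

We make two contributions. On the financial side, we characterize the critical spread and give a formula for it under a natural ordering condition. We also show how much simple strategies can miss. Two-asset strategies can understate it by a factor $m-1$, whereas the worst case for three-leg strategies in baskets is $\Theta(\log m)$.

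On the computational side, we prove that the exact question is PSPACE-complete. Thus, unless NP = PSPACE, neither manipulation nor its absence has short, efficiently checkable certificates in general. This happens although shares are divisible, prices are deterministic and impact is linear.

The problem is also connected with near-potential games. Candogan et al. (2013) compute the distance from a game to the potential games by a convex program whose size is exponential in the number of players. Rokade et al. (2025) bound this distance for network games by the asymmetry of the network. Our results imply that comparing the distance with a given number is PSPACE-complete for two-action polymatrix games.

Section 2 defines the critical spread, Section 3 derives the bounds, and Section 4 establishes the complexity. Section 5 treats the NASDAQ data and Section 6 concludes. All proofs appear in the e-companion.

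## 2. The Critical Spread Problem

### 2.1. Problem Formulation

The holdings $x_t$ lie in a box $X\subset\mathbb R^m$ with side lengths $b_i>0$. In the deleveraging problem, $X=[0,x_0]$, where $x_0$ is the initial portfolio. We add spreads $s_i>0$ to the price equation of Luo et al. (2020):
$$p_t=q+\Gamma x_t+\Lambda y_t+\tfrac12\operatorname{diag}(s)\operatorname{sgn}(y_t),\qquad y_t=\dot x_t .$$
The permanent and temporary impact matrices $\Gamma=(\gamma_{ij})$ and $\Lambda$ are arbitrary. Their symmetric parts are $\hat\Gamma$ and $\hat\Lambda$, and we put $\Omega=(\omega_{ij})=\Gamma-\Gamma^T$.

A *leg* is a trade at a constant rate, of any positive duration. A *round trip* $R$ with $K$ legs passes through points $x^0,x^1,\dots,x^K=x^0$ of $X$. Its cost is
$$\int p_t^Ty_t\,dt=S(R)-G(R)+\int y_t^T\hat\Lambda y_t\,dt, \tag{1}$$
where the spread cost and the gain from permanent impact are
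$$S(R)=\frac12\sum_{k=1}^K\sum_{i=1}^m s_i|x_i^k-x_i^{k-1}|,$$
$$G(R)=-\oint(\Gamma x)^Tdx=\sum_{i<j}\omega_{ij}\oint x_i\,dx_j=\frac12\sum_{k=1}^K(x^{k-1})^T\Omega x^k. \tag{2}$$
Both are invariant under translation, and reversing $R$ changes the sign of $G$. A *manipulation* is a round trip of negative cost.

**Definition 1.** For $K\ge2$, let $\sigma_K$ be the supremum of $G(R)/S(R)$ over nonconstant round trips with at most $K$ legs. The *critical multiple* is $\sigma^*=\sup_K\sigma_K$.

By (2), $\sigma^*$ does not depend on $\hat\Gamma$. In particular, negative eigenvalues of $\hat\Gamma$ play no role.

### 2.2. Reformulation via Vertex Cycles

A *flip* is a leg along an edge of $X$, taking one asset from one limit to the other. A *vertex cycle* is a round trip consisting of flips.

**Lemma 1.** *For every round trip $R$ with $K$ legs, there is a random vertex cycle $R'$ that flips each asset at most $K$ times and satisfies $\mathbb E\,G(R')=G(R)$ and $\mathbb E\,S(R')=S(R)$. Consequently, $\sigma^*$ is attained by a vertex cycle with at most $2^m$ flips.*

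### 2.3. Properties of the Critical Spread

The next proposition justifies calling $\sigma^*s$ the critical spread.

**Proposition 1.**

1. *There is no manipulation if and only if $\hat\Lambda\succeq0$ and $\sigma^*\le1$.*
2. *Let $\Lambda$ be arbitrary. If $\sigma^*>1$, manipulation is possible under every positive cap on trading rates. If $\sigma^*<1$, it is impossible under a sufficiently small cap.*
3. *Suppose that the deleveraging investor may use any finite sequence of legs in $[0,x_0]$. Then the terminal equity attainable under the leverage constraint is bounded above if and only if there is no manipulation.*

The critical multiple also has a dual description, analogous to the frictionless prices inside the spread in Jouini and Kallal (1995).

**Proposition 2.** *For $\sigma\ge0$, we have $\sigma^*\le\sigma$ if and only if some polynomial $\phi$ satisfies*
$$|(\Gamma x-\nabla\phi(x))_i|\le\sigma s_i/2\qquad\text{for all }x\in X\text{ and all }i. \tag{3}$$

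Integrating (3) shows that allowing arbitrary absolutely continuous strategies would not increase $\sigma^*$.

## 3. Bounds on the Critical Spread and Their Tightness

### 3.1. A Linear Programming Bound

Define
$$\bar\sigma=\max_{\emptyset\ne I\subseteq\{1,\dots,m\}}\ \frac{\sum_{i<j,\ i,j\in I}|\omega_{ij}|\,b_ib_j}{\sum_{i\in I}s_ib_i}. \tag{4}$$
This is a weighted densest subgraph problem. As in Charikar (2000), it has the same value as
$$\max\Big\{\sum_{i<j}|\omega_{ij}|b_ib_j\min(n_i,n_j)\ :\ \sum_is_ib_in_i=1,\ n\ge0\Big\}, \tag{5}$$
which is a linear program after introducing a variable for each minimum.

We call $\Omega$ *ordered* if, after renumbering the assets, there are signs $\epsilon_i$ with $\epsilon_i\epsilon_j\omega_{ij}\ge0$ for all $i<j$. This holds, for example, if the assets can be ranked by liquidity so that, in each pair, the less liquid asset is the more affected one.

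**Theorem 1.** *We always have $\sigma^*\le\bar\sigma$. Moreover:*

1. *If $\Omega$ is ordered, then $\sigma^*=\bar\sigma$, and the value is attained by a round trip that buys and sells each asset at most once.*
2. *Every $\Omega$ of rank at most two is ordered. This covers $m\le3$, and every $\Gamma$ that is a symmetric matrix plus a matrix of rank one.*
3. *If $\Omega$ has rank $r$, then $\bar\sigma\le1.79\sqrt r\,\sigma^*$.*

**Example 1.** Let $b_i=s_i=1$ and $\omega_{ij}=1$ for $i<j$. By Theorem 1, every pair of assets has critical multiple $1/2$, while the whole market has $\sigma^*=(m-1)/2$.

### 3.2. Round Trips with Few Legs

Example 1 shows that pairwise tests can be very inaccurate. Three-phase strategies do much better once each phase may trade a basket.

**Theorem 2.**

1. *Every market satisfies $\sigma_3\le\sigma^*\le(2\lceil\log_2m\rceil+10)\,\sigma_3$.*
2. *If $b_i=s_i=1$ and $\omega_{ij}=1/(j-i)$ for $i\ne j$, then*
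$$\sigma^*\ge\ln m-1,\qquad\sigma_3\le\pi/3,\qquad\sigma_K\le\tfrac{2\pi}3\lceil\log_2K\rceil .$$
3. *With $\kappa=\sum_is_ib_i/\min_is_ib_i$, every market satisfies $\sigma_{K+1}\ge(1-2\kappa/K)\,\sigma^*$.*

The proof uses a dyadic decomposition of Rademacher–Menshov type. Charikar et al. (2007) obtain a related logarithmic comparison between orderings and cuts of a directed graph. Here a round trip may trade an asset arbitrarily often, and the factor in part 1 is independent of its length and of the position sizes.

## 4. The Complexity of Detecting Manipulation

### 4.1. The Main Result

Call a market *regular* if it has the following properties:

- $X=[0,2]^m$.
- The entries of $\Gamma$, $\Lambda$ and $s$ are integers of size at most $32m^2$.
- $\Gamma$ has positive entries, and $\Lambda$ is a multiple of the identity.
- $\hat\Gamma$ and $\hat\Lambda\pm\frac12\hat\Gamma$ are positive definite.

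In a regular market, the one-leg deleveraging problem of Luo et al. (2020) is convex.

**Theorem 3.**

1. *Deciding whether a market with rational data admits a manipulation is PSPACE-complete, even for regular markets.*
2. *There is a constant $c>0$ such that, for all large $m$, some regular market with $m$ assets admits a manipulation but none with fewer than $2^{cm}$ legs.*

By Lemma 1, part 2 is optimal up to the value of $c$. The theorem concerns the exact threshold. By Theorem 2(3), a regular market with $\sigma^*\ge1+1/\mathrm{poly}(m)$ has a manipulation of polynomial length.

**Corollary 1.** *Given a two-action polymatrix game with rational payoffs, it is PSPACE-complete to decide whether some function of the action profile reproduces every unilateral payoff change within an error of 1.*

The reduction starts from periodic satisfiability, whose PSPACE-completeness is due to Orlin (1981). The difficulty is that a market cannot forbid any trade. Every flip is available at every vertex, its cost is affine in the holdings, and it can be undone at once.

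### 4.2. A Periodic Satisfiability Problem

A formula $\Phi(u,u')$ in conjunctive normal form, with $u,u'\in\{0,1\}^n$, defines a directed graph $D_\Phi$ whose arcs are the satisfying pairs. A vertex $u$ is *marked* if $u_1=1$. A *return* is a walk of positive length whose first and last vertices are marked, not necessarily equal.

**Lemma 2.** *It is PSPACE-hard to distinguish the following cases:*

- *(Y) Some closed walk of odd length in $D_\Phi$ contains a marked vertex.*
- *(N) $D_\Phi$ has no return.*

*For each $\nu\ge2$, there is also a formula with $O(\nu)$ variables and clauses that satisfies (Y) and has no return shorter than $2^\nu-1$.*

We encode walks by sequences of signs $(\beta_k)$. Put $h=2n+1$, and let *layer* $\ell$ describe the vertex $u^\ell$ given by
$$u^\ell_v=1\iff\beta_{\ell h+2v-1}=(-1)^\ell,\qquad v=1,\dots,n. \tag{6}$$
A *test* is a pair $(A,\eta)$ with $A\subseteq\{1,\dots,2h-1\}$ and $\eta=\pm1$. It is *passed at layer $\ell$* if $\beta_{\ell h+a}=(-1)^\ell\eta$ for some $a\in A$. We use two families of tests.

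- For each $v$, take $(\{2v-1,2v\},\pm1)$ and $(\{h+2v-1,h+2v\},\pm1)$. These force the two signs in each pair to be opposite.
- For each clause, take $(A,+1)$, where the literals $u_v,\neg u_v,u_v',\neg u_v'$ contribute the elements $2v-1,\ 2v,\ h+2v,\ h+2v-1$, respectively.

If all tests are passed at layer $\ell$, then $(u^\ell,u^{\ell+1})$ is an arc. Conversely, given a two-sided infinite walk, define $\beta$ by (6), $\beta_{\ell h+2v}=-\beta_{\ell h+2v-1}$ and $\beta_{\ell h}=1$. This sequence passes every test at every layer.

### 4.3. Construction of the Market

We work in $X=[-1,1]^m$ and identify each asset with its holding. Put $L=12h$. There are five kinds of assets.

**Clock assets** $c_0,\dots,c_{L-1}$. Extend the notation by $c_{j+L}=-c_j$. A flip that makes $c_j=+1$ is a *tick* of type $j$ modulo $2L$. Let $P_j$ be the clock state $c_j=c_{j-1}=\dots=c_{j-L+1}=+1$. These states are distinct modulo $2L$, and $P_{j+L}=-P_j$.

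**The tape** $e$. It is meant to flip once between ticks $4k$ and $4k+4$, from $(-1)^k$ to $(-1)^{k+1}$. Its value at tick $4k+2$ will be $\beta_k$, so information is stored in the timing of its flips. For $\theta=\pm1$, define the *probe*
$$J(k,\theta)=\begin{cases}4k+3,&\theta=(-1)^k,\\4k+1,&\theta=(-1)^{k+1}.\end{cases}$$
Since $3h$ is odd, $J(k+3h,-\theta)=J(k,\theta)+L$.

**Masks and detectors.** There is one mask and one detector for each triple $(A,\eta,\ell_0)$, where $(A,\eta)$ is a test and $\ell_0\in\{0,1,2\}$. The mask has a schedule $(M_j)$. For $4\ell_0h\le j<4\ell_0h+L$, put $M_j=+1$ if $j=J(\ell_0h+a,(-1)^{\ell_0}\eta)$ for some $a\in A$, and $M_j=-1$ otherwise. Extend it by $M_{j+L}=-M_j$.

**The bonus asset.** Its flips will earn the profit.

We attach the following requirements to flips. Throughout, $t$ is an integer.

| Flip | Requirements |
|---|---|
| Tick of type $j$ | $c_{j-1}=\dots=c_{j-L+1}=+1$. Each mask equals its $M_j$. If $j=4k$, then $e=(-1)^k$. Each detector with index $\ell_0$ equals $-(-1)^t$ if $j=4\ell_0h+tL$, and equals $(-1)^t$ if $j=4\ell_0h+8h+tL$. |
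| Detector $(A,\eta,\ell_0)$ to $(-1)^t$ | Its mask equals $(-1)^t$, and $e=(-1)^{t+\ell_0}\eta$. |
| Bonus asset to $(-1)^t$ | The clock is in state $P_{5+tL}$, and $e=(-1)^t$. |
| Tape or mask | None. |

A flip is *legal* if it meets its requirements. A legal tick of type $j$ takes the clock from $P_{j-1}$ to $P_j$. Hence two successive ticks that are both legal have consecutive types.

The two directions of each asset have opposite requirements, as in the asynchronous circuit element of Muller and Bartky (1959). This allows us to express the requirements by linear impact. Let $-\gamma_{ij}$ be the value required of asset $j$ when asset $i$ flips to $+1$, and put $\gamma_{ij}=0$ if none is required. Let $d_i$ be the number of nonzero entries in row $i$.

It remains to discourage extra flips of the tape and the masks, which we call *signals*. Let $H$ be the number of signals. A mask is *due* at tick $j$ if $M_{j+1}\ne M_j$, and the tape is due if $4$ divides $j$. The same signals are due at $j$ and $j+L$. Set $\delta=1/(2H)$ and
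$$s_i=2d_i+\delta\alpha_i,\qquad
\alpha_i=\begin{cases}1&\text{for a signal},\\-(\text{number of signals due at tick }j)&\text{for }c_j,\\0&\text{for a detector},\\-1/4&\text{for the bonus asset}.\end{cases}$$
All spreads are positive. In effect, each signal flip pays a fee, and the clock refunds the fees of the flips that are due.

Suppose that asset $i$ flips to $\theta$ while $v$ other assets violate its requirements. This flip contributes
$$s_i+2\theta(\Gamma x)_i=4v+\delta\alpha_i \tag{7}$$
to $S-G$.

### 4.4. Analysis of Profitable Cycles

We regard a vertex cycle as a two-sided periodic sequence of flips. A tick is *sound* if it and the next four ticks are legal. A mask due at a sound tick must flip before the next tick. The tape, if due at a sound tick, must flip before the fourth following tick. In each case, we call the first such flip *scheduled*.

A *fault* is an illegal flip or an unscheduled flip of a signal. Let $F$ and $B$ be the numbers of faults and bonus flips per period.

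**Lemma 3.** *Every vertex cycle satisfies $S-G\ge\delta(F-B/4)$, with equality if $F=0$.*

**Lemma 4.** *If a vertex cycle has $B>4F$, then $D_\Phi$ has a return of length $3\tau$ for some integer $\tau\ge1$, and each clock asset flips at least $\tau$ times per period.*

**Lemma 5.** *In case (Y), there is a vertex cycle with $F=0$ and $B=2$.*

Together, these lemmas give $\sigma^*>1$ in case (Y) and $\sigma^*\le1$ in case (N).

## 5. Numerical Example with Real Data

We use the six-stock impact matrices in Example 3 of Luo et al. (2020), with their holdings $b=(2000,2000,2000,2000,8600,5000)^T$ for GM, KO, PEP, WMT, AAPL and GE. We take their tabulated permanent impact matrix as $\Gamma$. Using its transpose only reverses the round trips. They do not report spreads, so we take $s_i$ to be one cent for every stock. Then $\sigma^*$ is the critical common spread in cents.

**Table 1.** The values $\omega_{ij}b_ib_j$, in dollars.

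| | KO | PEP | WMT | AAPL | GE |
|---|---:|---:|---:|---:|---:|
| GM | −0.54 | −4.29 | −6.41 | 392.80 | −6.04 |
| KO | | 12.60 | 16.73 | 100.91 | 0.97 |
| PEP | | | −4.68 | −260.64 | −6.82 |
| WMT | | | | 78.66 | −10.12 |
| AAPL | | | | | 21.67 |

For subsets of sizes two to six, the largest ratios in (4) are 3.706, 5.220, 5.286, 5.291 and 4.277. The maximum is attained by omitting GE.

For a lower bound, sell PEP and then buy KO, WMT, GM and AAPL, each by its full amount. Then undo these trades in the same order. Every pair except GM–PEP contributes positively to (2), giving $G\approx869.7$ dollars against $S=166$ dollars. Hence
$$5.23<\sigma^*<5.30 .$$

The best two-asset strategy would suggest that 3.71 cents is enough. Trading rates in their regression are measured per ten seconds, so with two minutes per leg the temporary impact of our round trip costs about 42 dollars. At one-cent spreads, the fitted model therefore yields about 661 dollars per twenty-minute round trip. This is a property of the estimates, and we do not claim that the profit is available in the market.

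## 6. Conclusions

Spreads can reconcile asymmetric cross impact with the absence of manipulation when positions are bounded. The necessary spread has an explicit formula under ordered asymmetry, and three-leg strategies always determine it within a logarithmic factor. In general, deciding whether a spread is sufficient is PSPACE-complete, and every manipulation may be exponentially long. We leave open the complexity when $\Omega$ has fixed rank at least four, and the best approximation ratio attainable in polynomial time.

---

# E-Companion: Proofs of Statements

## EC.1. Proofs in Section 2

**Proof of Lemma 1.** Translate $X$ to $[0,b]$. We use independent threshold rounding. Choose independent $U_i$ uniformly in $[0,b_i]$, and put $\xi_i(t)=b_i\mathbf 1\{x_i(t)>U_i\}$. Almost surely, no switch occurs at the end of a leg and no two assets switch simultaneously. The switches then form a possibly constant vertex cycle $R'$, with at most one flip of each asset per leg. Also, $\mathbb E\,\xi_i(t)=x_i(t)$.

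Consider leg $k$, with increment $\Delta=x^k-x^{k-1}$. Asset $j$ switches with probability $|\Delta_j|/b_j$, in the direction of $\Delta_j$. This proves the identity for $S$. Given a switch, its time is uniform on the leg and independent of $U_i$ for $i\ne j$. The expected contribution of the leg to $\oint\xi_i\,d\xi_j$ is therefore $\Delta_j(x_i^{k-1}+x_i^k)/2$, which is its contribution to $\oint x_i\,dx_j$. The identity for $G$ follows from (2).

Every closed walk along the edges decomposes into simple directed cycles, and $G$ and $S$ are additive under this decomposition. Hence $\sigma^*$ is the largest ratio among these finitely many cycles. Each has at most $2^m$ edges. ∎

**Proof of Proposition 1.** Multiplying all durations by $T$ divides the last term of (1) by $T$ and leaves $G$ and $S$ unchanged. Thus $\sigma^*>1$ gives manipulations at arbitrarily low rates.

If $v^T\hat\Lambda v<0$, scale $v$ to fit in $X$, and trade $v$ and then $-v$, each in time $T$. The cost tends to $-\infty$ as $T\to0$. If $\hat\Lambda\succeq0$ and $\sigma^*\le1$, then (1) is nonnegative. If $\sigma^*<1$, the cost is at least
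$$\int\Big(\tfrac12(1-\sigma^*)\sum_is_i|y_{t,i}|+y_t^T\hat\Lambda y_t\Big)dt,$$
and the integrand is nonnegative for small rates. This proves parts 1 and 2.

For part 3, recall that equity is portfolio value less liability, and that cash from trading reduces the liability. Repeating a manipulation and then liquidating produces arbitrarily much cash, so the leverage constraint eventually holds and equity is unbounded. Conversely, any strategy can be closed into a round trip by one leg of unit duration, whose cost is uniformly bounded. Without manipulation, the cash raised is therefore bounded above. The terminal portfolio value is bounded because $X$ is compact. ∎

**Proof of Proposition 2.** If (3) holds, then $G=-\oint(\Gamma x-\nabla\phi)^Tdx\le\sigma S$.

Conversely, let $\sigma^*\le\sigma$. The diagonal of $\Gamma$ contributes a gradient, so we may assume that it is zero. Give a flip of asset $i$ by $\pm b_i$ from $x$ the length $\sigma s_ib_i/2\pm b_i(\Gamma x)_i$. Every cycle has length $\sigma S-G\ge0$. Let $\phi$ be the shortest-path distance from a fixed vertex. If $x'$ is obtained from $x$ by buying $b_i$ shares of asset $i$, the two directions of this edge give
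$$|\phi(x')-\phi(x)-b_i(\Gamma x)_i|\le\sigma s_ib_i/2. \tag{8}$$
Extend $\phi$ multilinearly to $X$. Then (8) is (3) at the vertices. Since $(\Gamma x-\nabla\phi)_i$ is affine in each coordinate separately, (3) holds throughout $X$. ∎

## EC.2. Proofs in Section 3

**Proof of Theorem 1.** For $n\ge0$, apply (4) to the sets $\{i:n_i>t\}$ and integrate over $t>0$. This gives
$$\sum_{i<j}|\omega_{ij}|b_ib_j\min(n_i,n_j)\le\bar\sigma\sum_is_ib_in_i. \tag{9}$$
Equality holds for the indicator of an optimal set, so (4) and (5) agree.

Now let a vertex cycle buy asset $i$ exactly $n_i$ times, so that $S=\sum_is_ib_in_i$. Pairing purchases of $j$ with sales of $j$ gives $|\oint x_i\,dx_j|\le b_ib_jn_j$. Since $\oint x_i\,dx_j=-\oint x_j\,dx_i$, the same bound holds with $n_i$. By (2), (9) and Lemma 1, $\sigma^*\le\bar\sigma$.

*Part 1.* Let $I$ attain (4). Start asset $i$ at its lower limit if $\epsilon_i=1$, and at its upper limit otherwise. Flip the assets of $I$ in increasing order, and then again in increasing order. For $i<j$ in $I$, we obtain $\oint x_i\,dx_j=\epsilon_i\epsilon_jb_ib_j$. Hence $G/S=\bar\sigma$.

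*Part 2.* A skew-symmetric matrix of rank at most two has the form $\omega_{ij}=\det(v_i,v_j)$ with $v_i\in\mathbb R^2$. Choose the signs so that each nonzero $\epsilon_iv_i$ has argument in $[0,\pi)$, and number the assets by increasing argument.

*Part 3.* Let $I$ attain (4), and put $W=(\omega_{ij}b_ib_j)_{i,j\in I}$. Let $u,v\in\{\pm1\}^I$ maximize $u^TWv$. Grothendieck's factorization theorem (see Tropp 2009) states that $W=D_1ND_2$, where $D_1,D_2$ are nonnegative diagonal matrices with $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and $\|N\|_2\le K_G\,u^TWv$ with $K_G<1.79$.

We may set to zero the rows and columns of $N$ corresponding to zeros of $D_1$ and $D_2$. Then $\operatorname{rank}N\le r$, and the Cauchy–Schwarz inequality gives
$$2\sum_{i<j}|W_{ij}|\le\|N\|_F\le1.79\sqrt r\,u^TWv .$$
Center $X$ at the origin and keep the assets outside $I$ at zero. Visit the four points with sign patterns $u,v,-u,-v$ and coordinates $\pm b_i/2$. By (2), $G=u^TWv/2$. Each asset of $I$ changes sides twice, so $S=\sum_{i\in I}s_ib_i$. The claim follows. ∎

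**Proof of Theorem 2.** *Part 1.* Take an optimal vertex cycle, and parametrize it on $[0,S]$ by the spread paid. A flip of asset $i$ then occupies an interval of length $w_i=s_ib_i/2$. Let $N_i$ be the number of its flips and $S_i=N_iw_i$, so that $\sum_iS_i=S$.

For each dyadic subinterval $Q$ of $[0,S]$, let $T_Q$ be the three-leg round trip through the holdings at the beginning, midpoint and end of $Q$. Refining an inscribed polygon at that midpoint adds $G(T_Q)$ to its gain. The gains of the inscribed polygons converge to $G$. Hence $G=\sum_QG(T_Q)$, summed level by level.

If $Q$ lies within one flip, then $G(T_Q)=0$. Call the other intervals active. For these we use $G(T_Q)\le\sigma_3S(T_Q)$.

The spread paid on asset $i$ in $T_Q$ is at most $2w_i$. It is also at most twice the length of the part of $Q$ occupied by flips of $i$. If that length is positive and $Q$ is active, the interior of $Q$ contains an endpoint of a flip of $i$. This happens for at most $2N_i$ intervals on each level. Thus, over the active intervals of length $\tau$, asset $i$ pays at most
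$$\min\{4N_i\tau,\ 2S_i,\ 2w_iS/\tau\}.$$
We sum this bound over the dyadic lengths $\tau$.

- For $\tau\le w_i/2$, the first term sums to at most $4S_i$.
- There are at most $\lceil\log_2m\rceil+1$ lengths with $w_i/2<\tau<mw_i$, and each contributes at most $2S_i$.
- For $\tau\ge mw_i$, the third term sums to at most $4S/m$.

Summing over $i$ yields $G\le(2\lceil\log_2m\rceil+10)\sigma_3S$.

*Part 2.* This $\Omega$ is ordered, so Theorem 1 gives
$$\sigma^*\ge\frac1m\sum_{k=1}^m\frac{m-k}k\ge\ln m-1 .$$
Hilbert's inequality (Schur 1911) states that $|\sum_{i\ne j}u_iv_j/(j-i)|\le\pi\|u\|_2\|v\|_2$. A three-leg round trip has increments $u,v,w\in[-1,1]^m$, and therefore
$$G=\tfrac12u^T\Omega v\le\tfrac\pi4(\|u\|_1+\|v\|_1).$$
Averaging over the three cyclic choices of $(u,v)$ gives $G\le\pi S/3$.

For a round trip with $K$ legs, repeat corners until their number is $2^{\lceil\log_2K\rceil}$. Deleting every second corner does not increase $S$, and removes triangles of total spread cost at most $2S$. Repeating this until one corner remains proves $\sigma_K\le2\lceil\log_2K\rceil\sigma_3$.

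*Part 3.* Repeat an optimal vertex cycle $K$ times, and let $S$ be the total spread cost. Cut the result into pieces of $K$ flips. The cut points form a round trip with spread cost $S'\le\kappa S/K$, since each chord costs at most $\sum_iw_i$ and each piece costs at least $K\min_iw_i$. Closing each piece by its chord gives
$$\sigma^*S\le\sigma_{K+1}(S+S')+\sigma^*S'\le\sigma_{K+1}S+2\sigma^*S' .$$
The claim follows. ∎

## EC.3. Proofs in Section 4

**Proof of Lemma 2.** Fix a deterministic polynomial-space machine and its input, and make accepting configurations stationary. A state consists of a marker bit and a configuration. Allow three kinds of transition:

- from a marked state to the unmarked initial configuration;
- from an unmarked configuration to its unmarked successor;
- from an unmarked accepting configuration to its marked copy.

If the machine rejects, there is no return. If it accepts, there is a closed walk through a marked state. Its length can be made odd by waiting at the accepting configuration.

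The transition relation is computed by a circuit of polynomial size. Append one variable for each gate to every state. Let $\Phi(u,u')$ say that the gate variables of $u$ are the gate values for the two underlying states, and that the output is 1. This takes a constant number of clauses per gate. Walks in $D_\Phi$ project to walks of states, and closed walks of states lift to closed walks of the same length. This proves the first assertion.

For the second, apply the same construction to a counter modulo $2^\nu-1$, allowing only transitions between states whose marker equals 1 exactly when the counter is zero. Its circuit has size $O(\nu)$. ∎

**Proof of Lemma 3.** Let $F_1$ count the illegal flips and $F_2$ the unscheduled signal flips, so that $F=F_1+F_2$. Consider pairs consisting of a tick and a signal due at it.

Each pair whose tick is sound determines a scheduled flip. Distinct pairs determine distinct flips. For masks this is immediate. For the tape, it holds because two sound ticks with types divisible by four are at least four ticks apart.

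At most $5F_1$ ticks are not sound, so at most $5HF_1$ pairs remain. The sum of $\alpha_i$ over the signal flips and ticks is the number of signal flips less the number of pairs. It is therefore at least $F_2-5HF_1$. By (7),
$$S-G\ge4F_1+\delta(F_2-5HF_1-B/4)=\tfrac32F_1+\delta(F_2-B/4)\ge\delta(F-B/4).$$
If $F=0$, every flip is legal and the pairs correspond bijectively to the signal flips, so equality holds. ∎

**Proof of Lemma 4.** Consider the stretches that run from a bonus flip to the third following bonus flip, including both ends. There are $B$ of them per period, and each fault lies in at most four. Since $B>4F$, some stretch has no fault.

The ticks in this stretch are legal, so we can number them by consecutive integers congruent to their types. The four bonus flips are legal and alternate in direction. They therefore occur when the clock has reached indices $5+t_iL$, where $t_1<t_2<t_3<t_4$, and at those moments $e=(-1)^{t_i}$. The stretch contains the ticks from $t_1L+6$ to $t_4L+5$. Since $L=12h\ge36$, it contains the range of ticks
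$$t_2L,\ \dots,\ t_3L+4h \tag{10}$$
and at least four further ticks on each side.

*The signals.* All signal flips in the stretch are scheduled. Thus a mask flips at most once between consecutive ticks $j$ and $j+1$. In particular, it is constant there if $M_j=M_{j+1}$.

A scheduled flip of the tape belongs to one of the four preceding ticks, and the type of that tick is divisible by four. Within (10), the tape therefore flips exactly once between ticks $4k$ and $4k+4$, from $(-1)^k$ to $(-1)^{k+1}$. Let $\beta_k$ be its value at tick $4k+2$. If the tape still has its old value after that tick, it had that value at the tick. If it already has its new value before that tick, it keeps that value at the tick. Hence
$$e=\theta\text{ at some moment between ticks }J(k,\theta)-1\text{ and }J(k,\theta)+1\ \Longrightarrow\ \beta_k=\theta. \tag{11}$$

*The tests.* Let $3t_2\le\ell<3t_3$, and write $\ell=\ell_0+3t$ with $\ell_0\in\{0,1,2\}$. Fix a test $(A,\eta)$. The ticks from $4\ell h$ to $4\ell h+8h$ lie in (10). The detector $(A,\eta,\ell_0)$ equals $-(-1)^t$ at the first of them and $(-1)^t$ at the last. It therefore makes a legal flip to $(-1)^t$ in between. At that moment, its mask equals $(-1)^t$ and $e=(-1)^\ell\eta$.

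Among these ticks, $M_j=(-1)^t$ holds only at the probes $J(\ell h+a,(-1)^\ell\eta)$ with $a\in A$. The flip thus occurs between ticks $j-1$ and $j+1$ for one such probe $j$. By (11), the test is passed at layer $\ell$. Consequently, $u^{3t_2},\dots,u^{3t_3}$ is a walk in $D_\Phi$.

*The endpoints.* For $i=2,3$, we have $5+t_iL=J(3t_ih+1,(-1)^{t_i})$. Applying (11) at the $i$th bonus flip gives $\beta_{3t_ih+1}=(-1)^{t_i}$. By (6), $u^{3t_i}$ is marked. The walk is therefore a return of length $3\tau$, where $\tau=t_3-t_2$.

Finally, each clock asset flips $\tau$ times between the second and third bonus flips. These are consecutive bonus flips, so they lie within one period. ∎

**Proof of Lemma 5.** Extend a closed walk of odd length $\mu$ periodically, with $u^0$ marked. Let $\beta$ be its encoding from Section 4.2. Perform the ticks in order, and insert the other flips as follows.

- Flip each mask between ticks $j$ and $j+1$ exactly when it is due at $j$.
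- Flip the tape between ticks $4k$ and $4k+1$ if $\beta_k=(-1)^{k+1}$, and between ticks $4k+3$ and $4k+4$ otherwise. Then $e=\beta_k$ at ticks $4k+1$, $4k+2$ and $4k+3$.
- For each test $(A,\eta)$ and layer $\ell=\ell_0+3t$, take the least $a\in A$ with $\beta_{\ell h+a}=(-1)^\ell\eta$. Flip the detector $(A,\eta,\ell_0)$ to $(-1)^t$ just after tick $J(\ell h+a,(-1)^\ell\eta)$, before any signal moves.
- For each multiple $t$ of $\mu$, flip the bonus asset to $(-1)^t$ just after tick $5+tL$, before any signal moves.

The directions of each detector alternate, and its flip for layer $\ell$ lies between ticks $4\ell h$ and $4\ell h+8h$. Hence all ticks are legal. The detector flips are legal by the choice of $a$. The bonus flips alternate because $\mu$ is odd, and they are legal because $u^{3t}=u^0$ is marked whenever $\mu$ divides $t$.

Every signal flip is scheduled. The sequence repeats after $2\mu L$ ticks, and each period contains two bonus flips. ∎

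**Proof of Theorem 3.** *Membership.* The condition $\hat\Lambda\succeq0$ can be checked in polynomial time. By Proposition 1 and Lemma 1, it remains to search for a vertex cycle with at most $2^m$ flips and $S-G<0$. A nondeterministic machine can guess the flips one at a time. It stores the initial and current vertices, a counter, and the accumulated cost over a common denominator, all in polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch 1970).

*Hardness.* The market of Section 4.3 is constructed in polynomial time. Its number of assets is linear in the number of variables and clauses of $\Phi$. In case (Y), Lemmas 3 and 5 give $\sigma^*>1$. In case (N), Lemmas 1, 3 and 4 give $\sigma^*\le1$.

To make the market regular, translate $X$ to $[0,2]^m$ and replace $(\Gamma,s)$ by
$$\big(8H(\Gamma+2\cdot\mathbf 1\mathbf 1^T+mI),\ 8Hs\big).$$
By (2), no ratio $G/S$ changes. The original $\Gamma$ has entries in $\{0,\pm1\}$ and zero diagonal, so its symmetric part has norm at most $m-1$. The new matrix therefore has positive entries and satisfies $0\prec\hat\Gamma\prec32HmI$. Take $\Lambda=32HmI$. All entries are integers of size at most $32m^2$. Part 1 follows from Proposition 1 and Lemma 2.

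*Length.* Apply the construction to the counter formula of Lemma 2. The resulting regular market has $O(\nu)$ assets and admits a manipulation. Any manipulation with $K$ legs has $G>S$, since $\hat\Lambda\succ0$. By Lemma 1, some vertex cycle with $G>S$ flips each asset at most $K$ times. Lemmas 3 and 4 then give $3K\ge2^\nu-1$.

To obtain every large $m$, add assets with unit spread and zero cross impact before making the market regular. Trading them only adds cost, so the bound is unchanged. ∎

**Proof of Corollary 1.** Take a regular market. Split asset $i$ into $s_i$ copies, each with holdings in $[0,2/s_i]$ and spread $s_i$. For copies $k$ of $i$ and $l$ of $j$, put $\gamma'_{kl}=\gamma_{ij}$. Adding up the copies preserves the gain of a round trip and does not increase its spread cost. Dividing holdings equally among the copies preserves both. Hence $\sigma^*$ is unchanged. There are polynomially many copies, and every flip now pays a spread cost of 1.

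Let player $k$ choose one of the two limits of copy $k$, and receive $x_k\sum_{l\ne k}\gamma'_{kl}x_l$. A function $\phi$ has the property in the corollary exactly when it satisfies (8) with $\sigma=1$ for this market, with the diagonal removed. By the proof of Proposition 2, such a function exists if and only if $\sigma^*\le1$. Since PSPACE is closed under complement, Theorem 3 gives hardness.

For any two-action polymatrix game, the required inequalities are difference constraints on the edges of a cube. They are solvable exactly when the associated graph has no negative cycle. This can be decided in polynomial space, as in the proof of Theorem 3. ∎
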